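\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[2]{\lVert #2\rVert_{#1}}

\title{On the Cost of Robustness in Feature Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known robustness guarantees for removal-based attributions lose a factor of $\sqrt d$ in the number of features. They also describe exact attributions, which for the Shapley value take $2^d$ model evaluations. We determine how robust an attribution can be when it has to be computed. Consider a method that makes $m\ge d^2$ evaluations and draws $s$ secret random bits, and let $k=\min\{d,\log_2 m+s\}$. The method need not be linear or approximate any particular score. We ask only that it give more credit to used features than to unused ones. If its evaluations are chosen in advance, the best possible robustness factor is $\Theta(\sqrt{d/k})$, under both input and model perturbations. We obtain the corresponding law in every $\ell_p$ norm, and a lower bound of $\Omega(\sqrt d/k)$ for adaptive methods. The factor $\sqrt d$ is therefore unavoidable, up to logarithms, for every reproducible method with a polynomial budget. Removing it requires superpolynomially many evaluations or a long secret seed.
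\end{abstract}

\section{Introduction}

Feature attributions divide the credit for a prediction among a model's inputs~\cite{lundberg,sundararajan}. They are used to debug and audit models, so it matters whether they can be moved by changes too small to affect the model's behavior. Experiments show that they can, both by perturbing the input~\cite{ghorbani} and by perturbing the model~\cite{heo,slack}.

Lin, Covert and Lee~\cite{lin} gave general guarantees against both kinds of perturbation for removal-based methods. For Shapley, Banzhaf and leave-one-out attributions on $d$ features, their bounds allow a perturbation to be amplified by $2\sqrt d$, and they identify the conservativeness of their bounds as their main limitation. For the exact Shapley value the factor is indeed loose, and a short calculation replaces it by $\pi$ (Lemma~\ref{lem:shapley}). But a user rarely sees the exact value. The user sees the output of an algorithm that makes a limited number of evaluations, often with a fixed seed so that the explanation can be reproduced. For the standard permutation estimator, the factor $\sqrt d$ then returns (Proposition~\ref{prop:perm}). This leads to our question: \textit{How robust can a feature attribution be, if it has to be computed?} We give the answer up to constants for methods that choose their evaluations in advance, and up to a square root of a logarithm for all reproducible methods with a polynomial budget.

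\textbf{Related work.} Khan et al.~\cite{khan} bound the input sensitivity of several attributions in terms of the model's Lipschitz constant. Lin et al.~\cite{lin} extend such bounds to the general removal framework of~\cite{covert} and to model perturbations. Wang and Jia~\cite{wang} show that the Banzhaf value is the most robust semivalue in the spectral norm, and Lin et al.\ show the same for the Shapley value among random-order values. These optimality results compare exact, linear scores and place no limit on computation. Conversely, query lower bounds for attribution concern the accuracy of a prescribed score, such as a power index~\cite{bachrach}, an exact Shapley value~\cite{uribarri} or a local surrogate~\cite{karakaya}. They leave open whether some other score is both cheap and robust. Fokkema et al.~\cite{fokkema} prove an impossibility result for continuous attributions that provide recourse, which has no computational component. Trade-offs between queries and regularity are known for smoothing in optimization~\cite{kornowski} and for local Lipschitz filters~\cite{lange}. We know of no earlier trade-off of this kind for the sensitivity of attributions.

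Several of our tools are classical. We use McShane's extension formula~\cite{mcshane}, and we differentiate a Lipschitz map in order to apply a linear inequality, in the spirit of Lindenstrauss~\cite{lindenstrauss}. The integration by parts resembles fingerprinting arguments in differential privacy~\cite{dwork}. That a small subset of the cube contains few long connections in a random set of directions is close to the reason why two-query locally decodable codes are long~\cite{goldreich}. The optimal method is an asymmetric Shapley value in the sense of~\cite{frye}.

\textbf{Contribution.} The main contribution is a tight trade-off between robustness, model evaluations and secret randomness. Specifically: (1)~We prove a lower bound on the sensitivity of every informative non-adaptive method, linear or not, in every $\ell_p$ norm. (2)~We give methods that match it for every budget. (3)~We prove a slightly weaker lower bound for adaptive methods. (4)~We transfer these results to input and model perturbations, and the lower bounds to black-box methods that query values and gradients at arbitrary points.

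\section{Background}

This section fixes notation, recalls the removal framework, and adds a budget to it.

\subsection{Notation}

Let $f:\R^d\to\R$ be a model, with $d\ge2$, and let $[d]=\{1,\dots,d\}$. A \emph{game} is a vector $v\in\R^{2^d}$ indexed by the sets $S\subseteq[d]$, and its total effect is $\Delta(v)=v_{[d]}-v_\emptyset$. A game is \emph{monotone} if $v_S\le v_T$ whenever $S\subseteq T$. Feature $i$ is \emph{null} if $v_{S\cup\{i\}}=v_S$ for all $S$. For $w\in\R^d$ we write $w(S)=\sum_{i\in S}w_i$. Throughout, $1\le p<\infty$ and $\bar p=\max\{p,2\}$.

\subsection{Removal-based feature attributions}

A removal-based method works in two steps~\cite{covert}.

\textbf{Feature removal.} The first step turns $f$ and an input $x$ into the game $v_S=f(x_S)$. Features outside $S$ are set to baseline values, or averaged over their marginal or conditional distribution. We use the following bounds from~\cite{lin}. Suppose that $f$ is $L$-Lipschitz and $|f|\le B$. For conditional removal, suppose also that the inputs lie in the data support and that every conditional law of the removed features is $M$-Lipschitz in total variation as a function of $x_S$. Then the games for two inputs, or for two models, satisfy respectively
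\begin{equation}\label{eq:lin}
\norm\infty{v-v'}\le g(\text{removal})\cdot\norm2{x-x'},\qquad \norm\infty{v-v'}\le\lVert f-f'\rVert .
\end{equation}
Here $g(\text{removal})=L$ for baseline and marginal removal, and $g(\text{removal})=L+2BM$ for conditional removal. The distance $\lVert f-f'\rVert$ is the supremum of $|f-f'|$ over $\R^d$ in the first two cases, and over the data support in the third.

\textbf{Summary technique.} The second step maps the game to attributions $\phi(f,x)=\Phi(v)\in\R^d$. A technique is \emph{efficient} if $\sum_i\Phi_i(v)=\Delta(v)$. It is \emph{bounded} if $\Phi_i(v)$ lies between the least and greatest of the contributions $v_{S\cup\{i\}}-v_S$ with $S\not\ni i$. Unlike~\cite{lin}, we do not assume that $\Phi$ is linear, and we count the entries of $v$ that it reads.

\begin{definition}
A technique with \emph{budget} $(m,s)$, where $m\ge2$, draws a uniform seed $\omega\in\{0,1\}^s$, reads at most $m$ entries of $v$, and outputs $\Phi^\omega(v)\in\R^d$. It is \emph{non-adaptive} if the set of entries read depends only on $\omega$. Its \emph{effective budget} is
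\[
k=\min\{d,\ \log_2m+s\}.
\]
\end{definition}

The seed is secret, in the sense that perturbations are chosen independently of it. A fixed or published seed is part of the algorithm and does not count towards $s$. We call a technique with $s=0$ \emph{reproducible}.

Some requirement is needed to exclude trivial techniques. For example, the equal split $\Phi_i=\Delta(v)/d$ is cheap, efficient and robust, and says nothing about the features.

\begin{definition}
A technique is \emph{$\alpha$-informative}, for $\alpha>0$, if for every monotone game $v$ and every set $D$ of null features of $v$,
\[
\E_\omega\Big[\sum_{i\notin D}\Phi^\omega_i(v)-\sum_{i\in D}\Phi^\omega_i(v)\Big]\ge\alpha\,\Delta(v).
\]
\end{definition}

An efficient technique that gives zero to null features is $1$-informative. So is every unbiased estimator of the Shapley value. An efficient technique that gives any set of null features at most $49\%$ of the total effect is still $0.02$-informative.

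\subsection{Problem formulation}

The \emph{sensitivity} of a technique is
\[
h_p(\Phi)=\sup_{v\ne v'}\frac{\E_\omega\norm p{\Phi^\omega(v)-\Phi^\omega(v')}}{\norm\infty{v-v'}} .
\]
For $p=2$ this is the best value of the factor $h(\text{summary})$ that~\cite{lin} bounds by $2\sqrt d$. We ask how small it can be for a given budget, and whether the answer is the true cost of robustness to
\begin{enumerate}
\item \textbf{input perturbations}, measured by $\norm2{x-x'}$, and
\item \textbf{model perturbations}, measured by $\lVert f-f'\rVert$.
\end{enumerate}
The answer will be expressed through
\[
H_p=\frac{d^{1/p}}{k^{1/\bar p}},\qquad\text{so that}\qquad H_2=\sqrt{d/k}.
\]

\section{Preliminary results}

We first study the summary step on its own. We construct robust techniques, and then show that they cannot be improved. All proofs are in the Appendix.

\subsection{Robust techniques for a given budget}\label{sec:upper}

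With an unlimited budget, the dimension plays no role. The next bound follows directly from Owen's integral formula~\cite{owen} and Bessel's inequality, and we use it only as a building block.

\begin{lemma}\label{lem:shapley}
For any number of features, the exact Shapley value satisfies $\norm2{\mathrm{Sh}(v)}\le\pi\norm\infty v$.
\end{lemma}

With a limited budget, we can afford exact Shapley values on small blocks. Split $[d]$ into consecutive blocks of size $\ell$, the last of which may be smaller. The \emph{block Shapley value} gives the features in a block their Shapley values in the game where all earlier blocks are present and all later blocks are removed.

\begin{lemma}\label{lem:block}
For $1\le\ell\le d$, the block Shapley value is non-adaptive, bounded and efficient. It has budget $(d2^\ell,0)$ and sensitivity $h_p\le2\pi\,d^{1/p}/\ell^{1/\bar p}$.
\end{lemma}

Secret bits can take the place of the exponential factor in this budget.

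\begin{lemma}\label{lem:sampled}
For $1\le\ell\le d$, there is a non-adaptive technique with budget $(d^2,4\ell+2)$ that is bounded and efficient for every seed and has sensitivity $h_p\le13\,d^{1/p}/\ell^{1/\bar p}$.
\end{lemma}

\subsection{A divergence bound for robust techniques}

The lower bound compares two facts. Suppose a game is controlled by one weight per feature, and a feature is null when its weight is zero. An informative technique must then raise a feature's attribution with its weight, so the map from weights to attributions has divergence of order $d$ on average. On the other hand, a robust technique has small divergence if each entry that it reads depends on only a few weights. The next lemma gives the second fact.

\begin{lemma}\label{lem:trace}
Let $A\in\R^{d\times Q}$, for a finite index set $Q$, satisfy $\norm p{Az}\le K\norm\infty z$ for all $z$. Let $u\ge1$ be an integer, and for each $S\in Q$ let $U_S\subseteq[d]$ have at most $u$ elements. Then
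\[
\sum_{S\in Q}\ \sum_{i\in U_S}|A_{iS}|\le e\,K\,d^{1-1/p}\,u^{1/\bar p}.
\]
\end{lemma}

We will apply this with $A$ the Jacobian of a smoothed technique, and $U_S$ the set of weights on which entry $S$ depends.

\subsection{Games whose observed entries depend on few weights}\label{sec:games}

It remains to build the games. An additive game $w(S)$ will not do, because a typical entry depends on $d/2$ weights. Instead we adapt the game to the entries that the technique can read.

Let $Q$ be a family of sets that contains $\emptyset$ and $[d]$. Define
\begin{equation}\label{eq:game}
\gamma_T=\frac1{10}\max\Big\{|T|-\frac d4,\ 0\Big\},\qquad
v^w_S=\min_{T\in Q}\big\{\gamma_T+w(S\setminus T)\big\}\quad\text{for }w\in[0,\infty)^d .
\end{equation}
We draw the weights independently. Each is $0$ with probability $1/2$, and otherwise has the exponential distribution with mean $1$. Let $D=\{i:w_i=0\}$, which is a uniformly random subset of $[d]$.

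Call a set $U$ \emph{cheap} if $w(U)\le|U|/10$. Let $u(w)$ be the largest size of a cheap set of the form $S\setminus T$ with $S,T\in Q$, or $1$ if that is larger.

\begin{lemma}\label{lem:games}
Suppose that $|Q|\le m2^s+2$. Then:
\begin{enumerate}
\item[(a)] The game $v^w$ is monotone, takes values in $[0,d/10]$, and has every feature in $D$ null.
\item[(b)] If $S\in Q$ and $|S|\le d/4$, then $v^w_S=0$.
\item[(c)] If $S\in Q$ and $T$ attains the minimum in \eqref{eq:game}, then $|S\setminus T|\le u(w)$.
\item[(d)] $\E\,\Delta(v^w)\ge d/50$ and $\E\,u(w)\le22k$.
\end{enumerate}
\end{lemma}

Thus the game has total effect of order $d$, and yet each entry in $Q$ depends locally on only about $k$ weights.

\subsection{Lower bounds on sensitivity}

Let $h_p^+\le h_p$ denote the sensitivity restricted to pairs of games that agree on all sets of size at most $d/4$. We need this restriction for input perturbations, which have little effect on a prediction when few features are retained.

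\begin{proposition}\label{prop:nonadaptive}
Every non-adaptive $\alpha$-informative technique with budget $(m,s)$ has $h_p^+\ge\alpha H_p/638$.
\end{proposition}

An adaptive technique could learn the weights and then choose its entries accordingly, so the same argument does not apply. A direct comparison of two games gives the following bound.

\begin{proposition}\label{prop:adaptive}
Every $\alpha$-informative technique with budget $(m,s)$ has $h_p^+\ge\alpha\,d^{1/p}/(88k)$.
\end{proposition}

Techniques such as the Banzhaf value are bounded but not efficient, and need not be informative in our sense. Giving up efficiency in this way does not reduce $h_p$ below order $H_p$.

\begin{proposition}\label{prop:bounded}
Every non-adaptive technique with budget $(m,s)$ whose mean $\E_\omega\Phi^\omega$ is bounded has $h_p\ge H_p/37$.
\end{proposition}

\section{The cost of attribution robustness: main results}

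We now state the results for complete attribution methods. Expectations are over the seed, and the upper bounds are under the assumptions of \eqref{eq:lin}. For the lower bounds, write
\[
h(\text{budget})=\begin{cases}
d^{1/p}/k^{1/\bar p}&\text{if the technique is \textbf{non-adaptive},}\\
d^{1/p}/k&\text{if the technique is \textbf{adaptive}.}
\end{cases}
\]
The first theorem concerns input perturbations.

\begin{theorem}\label{thm:input}
Let $m\ge d^2$ and $s\ge0$.
\begin{enumerate}
\item[(a)] There is a non-adaptive technique with budget $(m,s)$, bounded and efficient for every seed, such that for every $p$ and each removal approach,
\[
\E\norm p{\phi(f,x)-\phi(f,x')}\le52\,H_p\cdot g(\textnormal{removal})\cdot\norm2{x-x'}.
\]
\item[(b)] For every $\alpha$-informative technique with budget $(m,s)$, used with baseline removal, there are a bounded $1$-Lipschitz model $f$ and inputs $x\ne x'$ with
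\[
\E\norm p{\phi(f,x)-\phi(f,x')}\ge\frac{\alpha}{1280}\cdot h(\textnormal{budget})\cdot\norm2{x-x'}.
\]
\end{enumerate}
\end{theorem}

The loss in part~(b) occurs for a globally Lipschitz model, so it cannot be removed by regularizing the model. The second theorem gives the same law for model perturbations.

\begin{theorem}\label{thm:model}
Let $m\ge d^2$ and $s\ge0$.
\begin{enumerate}
\item[(a)] The technique from Theorem~\ref{thm:input}(a) satisfies, for every $p$ and each removal approach,
\[
\E\norm p{\phi(f,x)-\phi(f',x)}\le52\,H_p\cdot\lVert f-f'\rVert .
\]
\item[(b)] For every $\alpha$-informative technique with budget $(m,s)$, used with baseline removal, there are an input $x$ and bounded piecewise linear models $f\ne f'$ with
\[
\E\norm p{\phi(f,x)-\phi(f',x)}\ge\frac{\alpha}{640}\cdot h(\textnormal{budget})\cdot\norm\infty{f-f'}.
\]
\end{enumerate}
\end{theorem}

For non-adaptive techniques, the two parts of each theorem agree up to a constant. Evaluations and secret bits enter only through $\log_2m+s$, so one more secret bit is worth the same as doubling the number of evaluations. Table~\ref{tab:law} lists some cases.

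\begin{table}[ht]
\centering
\caption{The best robustness factor in the $\ell_2$ norm, for fixed $\alpha\le1$ and $m\ge d^2$.}\label{tab:law}
\begin{tabular}{lcc}
\toprule
Budget & Non-adaptive & Adaptive\\
\midrule
$m=\mathrm{poly}(d)$ and $s=O(\log d)$ & $\Theta(\sqrt{d/\log d})$ & $\Omega(\sqrt d/\log d)$\\
$\log_2m+s=d^\beta$ with $0<\beta<1$ & $\Theta(d^{(1-\beta)/2})$ & $\Omega(d^{1/2-\beta})$\\
$\log_2m+s\ge d$ & $\Theta(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

The barrier for model perturbations is not specific to feature removal. Consider a method that explains the input $\one$ against the baseline $0$, and may query values and gradients of a continuous piecewise linear model anywhere. At a kink, a gradient query returns the gradient of an adjacent piece, chosen by a fixed rule.

\begin{corollary}\label{cor:blackbox}
Suppose such a method makes $m$ queries and uses $s$ secret bits. Suppose its expected attributions sum to $f(\one)-f(0)$ and vanish on features that $f$ does not depend on. Then the lower bound in Theorem~\ref{thm:model}(b) holds for it, with $\alpha=1$ and $k=\min\{d,\log_2(m(d+1))+s\}$.
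\end{corollary}

\section{Summary of implications}

Two consequences concern common practice. The first is that fixing the seed of the usual permutation estimator~\cite{castro} changes its robustness by a factor of order $\sqrt d$, even when very many samples are drawn.

\begin{proposition}\label{prop:perm}
Estimate the Shapley value by averaging contributions along $r$ independent uniform orderings. If the orderings are secret, then $h_2\le\pi+2\sqrt{d/r}$. If they are drawn once and then fixed, then $h_2\ge\sqrt d/2-1/\sqrt d$ with probability at least $1-dr^22^{-d/4}$.
\end{proposition}

The second concerns audits. A reproducible method can be made to report a set of features as decisive or as irrelevant, using two models that are almost equal at every input.

\begin{corollary}\label{cor:attack}
Take any efficient technique with budget $(m,0)$, adaptive or not, that gives zero to null features. There are a set $D$ and games $v',v''$ with $\Delta(v')=1$ and $\norm\infty{v'-v''}\le88k/d$ such that
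\[
\sum_{i\in D}\Phi_i(v')\ge\frac12\qquad\text{and}\qquad\Phi_i(v'')=0\ \text{ for all }i\in D.
\]
\end{corollary}

By Lemma~\ref{lem:shapley}, the same change in exact Shapley values needs a perturbation of size at least $1/(2\pi\sqrt d)$.

\section{Discussion}

Our results explain the factor $\sqrt d$ in the guarantees of~\cite{lin}. It is loose for the exact Shapley value, but it is nearly the best that any reproducible method with a polynomial budget can achieve. Among non-adaptive methods, neither a nonlinear summary nor a different target score improves on a Shapley value computed in blocks by more than a constant. A dimension-free guarantee is available to such methods exactly when $\log_2m+s=\Omega(d)$.

In practice, the affordable way to meet this condition is secret randomness. With $d$ fresh orderings, permutation sampling makes at most $d^2$ evaluations and has $h_2\le\pi+2$. An auditor who needs both robustness and reproducibility should therefore draw a long seed after the model and input are fixed, and publish it afterwards.

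The analysis has several limitations. We do not determine the optimal rate for adaptive techniques. For $p=2$ our bounds differ by $\sqrt k$, so we know only that a dimension-free adaptive technique needs $\log_2m+s=\Omega(\sqrt d)$. The lower bounds are worst-case statements with unoptimized constants, and we have not measured the effect on trained networks. The hard games depend on the technique and are described by up to $m2^s+2$ sets. They are small when the technique is reproducible, but they give no efficient attack on a long cryptographic seed. Finally, the block Shapley value is not symmetric, and the technique in Lemma~\ref{lem:sampled} uses a table whose existence we prove without constructing it efficiently.

\appendix

\section{Proofs: robust techniques for a given budget}

For an ordering $\tau$ of the features, let $A^\tau$ be the matrix that maps a game to the contributions of the features when they are added in that order. Any average of such matrices is bounded and efficient. The Shapley value is the average over all orderings.

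\begin{proof}[Proof of Lemma~\ref{lem:shapley}]
Let $S$ contain each feature independently with probability $t$. The variables $\chi_i=(\mathbb I\{i\in S\}-t)/\sqrt{t(1-t)}$ are orthonormal. Owen's formula~\cite{owen} gives
\[
\mathrm{Sh}_i(v)=\int_0^1\E_t\big[v_{S\cup\{i\}}-v_{S\setminus\{i\}}\big]\,dt=\int_0^1\frac{\E_t[v_S\chi_i]}{\sqrt{t(1-t)}}\,dt .
\]
By Bessel's inequality, the vector $(\E_t[v_S\chi_i])_i$ has Euclidean norm at most $\norm\infty v$. The result follows because $\int_0^1(t(1-t))^{-1/2}dt=\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The technique averages $A^\tau$ over the orderings that list the blocks in order, so it is linear, bounded and efficient. It reads at most $2^\ell$ entries per block, and there are at most $\min\{d,2d/\ell\}$ blocks.

Let $\norm\infty v\le1$. By Lemma~\ref{lem:shapley}, the attributions in one block have $\ell_2$ norm at most $\pi$, and hence $\ell_p$ norm at most $\pi\ell^{1/p-1/\bar p}$. Therefore
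\begin{equation}\label{eq:blocks}
\norm p{\Phi(v)}\le(2d/\ell)^{1/p}\,\pi\,\ell^{1/p-1/\bar p}\le2\pi\,d^{1/p}/\ell^{1/\bar p}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampled}]
We first find a short table of orderings of $[\ell]$. Draw $N=2^{2\ell+1}$ independent uniform orderings, let $\bar A$ be the average of their matrices, and let $A$ be the Shapley matrix. Column $S$ of $A^\tau$ is zero unless $S$ is a prefix of $\tau$, and then its squared norm is at most $2$. The probabilities $P_S$ of being a prefix sum to $\ell+1$. By Cauchy--Schwarz,
\[
\E\sum_S\norm2{(\bar A-A)_{\cdot S}}\le\sum_S\sqrt{2P_S/N}\le\sqrt{2^{\ell+1}(\ell+1)/N}\le1 .
\]
Fix a table for which the sum is at most $1$. Then $\norm2{\bar Az}\le(\pi+1)\norm\infty z$ for all $z$.

Index the table by the field with $N$ elements, and fix distinct field elements $t_1,\dots,t_\ell$. The seed consists of two uniform field elements $a,c$, which take $4\ell+2$ bits. The indices $a+ct_j$ are uniform and pairwise independent. Pad the last block to size $\ell$ with null features. For each $j$, list the blocks in order and arrange every block by the ordering with index $a+ct_j$. Output the average of the $\ell$ resulting contribution vectors. This reads at most $\ell(d-1)+2\le d^2$ entries, and it is linear, bounded and efficient for every seed.

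Let $\norm\infty v\le1$. As in \eqref{eq:blocks}, the mean output has $\ell_p$ norm at most $2(\pi+1)d^{1/p}/\ell^{1/\bar p}$. Each coordinate of the output is an average of $\ell$ pairwise independent variables in $[-2,2]$. Its deviation $X_i$ from its mean therefore satisfies $\E X_i^2\le4/\ell$ and $|X_i|\le4$. It follows that $\E|X_i|^p\le4^p/\ell^{p/\bar p}$, by Jensen's inequality if $p\le2$ and by the bound on $|X_i|$ if $p\ge2$. Hence $\E\norm pX\le4d^{1/p}/\ell^{1/\bar p}$. Finally, $2(\pi+1)+4\le13$.
\end{proof}

\section{Proofs: the divergence bound and the hard games}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $p'$ be the conjugate exponent of $p$. For every $\xi\in\R^d$,
\begin{equation}\label{eq:dual}
\sum_{S\in Q}|\langle A_{\cdot S},\xi\rangle|=\max_{\norm\infty z\le1}\langle Az,\xi\rangle\le K\norm{p'}\xi .
\end{equation}
We average this over a random $\xi$. Let $a\in\R^d$ and $|U|\le u$.

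If $p\le2$, let $\xi$ have independent uniform signs, so that $\norm{p'}\xi=d^{1-1/p}$. Khintchine's inequality and Cauchy--Schwarz give
\[
\E|\langle a,\xi\rangle|\ge\frac{\norm2a}{\sqrt3}\ge\frac1{\sqrt{3u}}\sum_{i\in U}|a_i| .
\]
By \eqref{eq:dual}, the sum in the lemma is at most $\sqrt{3u}\,Kd^{1-1/p}$.

If $p>2$, let the $\xi_i$ be independent, equal to a uniform sign with probability $1/u$ and to zero otherwise. Jensen's inequality gives $\E\norm{p'}\xi\le(d/u)^{1-1/p}$. The coordinates outside $U$ have mean zero, so dropping them can only decrease $\E|\langle a,\xi\rangle|$. Keeping only the events where exactly one coordinate in $U$ is nonzero,
\[
\E|\langle a,\xi\rangle|\ge\frac1u\Big(1-\frac1u\Big)^{u-1}\sum_{i\in U}|a_i|\ge\frac1{eu}\sum_{i\in U}|a_i| .
\]
By \eqref{eq:dual}, the sum in the lemma is at most $euK(d/u)^{1-1/p}=eKd^{1-1/p}u^{1/p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:games}]
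(a) Every term in the minimum \eqref{eq:game} is nonnegative, is monotone in $S$, and is unchanged when a feature of $D$ is added to $S$. The term with $T=[d]$ is at most $d/10$.

(b) Taking $T=S$ gives $v^w_S\le\gamma_S=0$.

(c) Comparing with $T=S$ gives $w(S\setminus T)\le\gamma_S-\gamma_T\le|S\setminus T|/10$. So $S\setminus T$ is cheap.

(d) By (b), $\Delta(v^w)=v^w_{[d]}$. Since $\gamma_T\ge|T|/10-d/40$, minimizing over all $T\subseteq[d]$ gives
\[
v^w_{[d]}\ge\sum_{i=1}^d\min\{1/10,w_i\}-d/40 .
\]
The right side has expectation $\big(\tfrac12(1-e^{-1/10})-\tfrac1{40}\big)d\ge d/50$.

Next, $\E e^{-w_i}=3/4$. By Markov's inequality, a fixed set $U$ is cheap with probability at most $(3e^{1/10}/4)^{|U|}\le(5/6)^{|U|}$. With $n=|Q|$, a union bound gives $\Pr(u(w)\ge j)\le n^2(5/6)^j$ for $j\ge2$. Bound the first $\lceil2\ln n/\ln(6/5)\rceil$ terms of $\sum_{j\ge1}\Pr(u(w)\ge j)$ by $1$, and sum the remaining geometric series. This gives $\E u(w)\le11\ln n+6$. Since $n\le2m2^s$ and $\log_2m+s\ge1$, this is at most $22(\log_2m+s)$. We also have $u(w)\le d$.
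\end{proof}

\section{Proofs: lower bounds on sensitivity}

Write $\bar\Phi=\E_\omega\Phi^\omega$. By Jensen's inequality, $\bar\Phi$ is Lipschitz with constant $h_p$, and with constant $h_p^+$ on pairs of games that agree on sets of size at most $d/4$. In each proof we may assume that the sensitivity being bounded is finite.

\begin{proof}[Proof of Proposition~\ref{prop:nonadaptive}]
Let $K=h_p^+$. Let $Q$ consist of $\emptyset$, $[d]$ and the entries read under any seed. Then $|Q|\le m2^s+2$, and $\bar\Phi(v)$ depends only on the entries in $Q$.

\emph{Step 1: smoothing.} Let $Q_+=\{S\in Q:|S|>d/4\}$. For $z\in\R^{Q_+}$, let $\Psi(z)$ be the value of $\bar\Phi$ on the game that equals $z$ on $Q_+$ and zero elsewhere. Then $\Psi$ is $K$-Lipschitz from $\ell_\infty$ to $\ell_p$. Put $V(w)=(v^w_S)_{S\in Q_+}$. By Lemma~\ref{lem:games}(b),
\[
\bar\Phi(v^w)=\Psi(V(w)).
\]
Convolve $\Psi$ with a smooth probability density supported in the $\ell_\infty$ ball of radius $\varepsilon$. The result $\Psi_\varepsilon$ is smooth and $K$-Lipschitz, and each of its coordinates is within $K\varepsilon$ of that of $\Psi$. Let $F=\Psi_\varepsilon\circ V$, which is bounded and Lipschitz.

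\emph{Step 2: the divergence is large on average.} A bounded Lipschitz function $G$ on $[0,\infty)$ satisfies
\[
\int_0^\infty G'(t)e^{-t}\,dt=\int_0^\infty G(t)e^{-t}\,dt-G(0).
\]
Apply this to $F_i$ as a function of $w_i$, with the other weights fixed. Since $w_i$ is zero or exponential with equal probability,
\[
\E\big[\mathbb I\{i\notin D\}\,\partial_iF_i\big]=\E\big[\mathbb I\{i\notin D\}F_i\big]-\E\big[\mathbb I\{i\in D\}F_i\big].
\]
Now sum over $i$. By Lemma~\ref{lem:games}(a), informativeness applies to the game $v^w$ and the set $D$. With Lemma~\ref{lem:games}(d), we obtain
\begin{equation}\label{eq:divlow}
\E\sum_{i\notin D}\partial_iF_i\ \ge\ \alpha\,\E\Delta(v^w)-dK\varepsilon\ \ge\ \frac{\alpha d}{50}-dK\varepsilon .
\end{equation}

\emph{Step 3: the divergence is small at almost every point.} Condition on $D$. The weights outside $D$ have a density, and each $V_S$ is a minimum of finitely many affine functions of them. Almost surely, therefore, each $V_S$ coincides near $w$ with a single piece $\gamma_{T_S}+w(S\setminus T_S)$, as a function of these weights. Put $U_S=S\setminus T_S$. Then $\partial_iV_S=\mathbb I\{i\in U_S\}$ for $i\notin D$, and $|U_S|\le u(w)$ by Lemma~\ref{lem:games}(c).

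Let $A$ be the Jacobian of $\Psi_\varepsilon$ at $V(w)$. It satisfies $\norm p{Az}\le K\norm\infty z$. The chain rule and Lemma~\ref{lem:trace} give
\begin{equation}\label{eq:divup}
\sum_{i\notin D}\partial_iF_i=\sum_{S\in Q_+}\ \sum_{i\in U_S\setminus D}A_{iS}\ \le\ eKd^{1-1/p}\,u(w)^{1/\bar p}.
\end{equation}

\emph{Step 4: comparison.} Take expectations in \eqref{eq:divup}, using Jensen's inequality and $\E u(w)\le22k$. Compare with \eqref{eq:divlow} and let $\varepsilon\to0$. This gives
\[
\frac{\alpha d}{50}\le eKd^{1-1/p}(22k)^{1/\bar p}.
\]
The result follows because $50e\sqrt{22}<638$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Run the technique on the game $\gamma$ from \eqref{eq:game}. Let $Q$ consist of $\emptyset$, $[d]$ and the entries read under any seed. Draw $w$ and $D$ as in Section~\ref{sec:games}, and define
\[
v''_S=\min\{\gamma_T:T\in Q,\ S\setminus T\subseteq D\},\qquad
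v'_S=\begin{cases}\gamma_S&\text{if }S\in Q,\\ v''_S&\text{otherwise.}\end{cases}
\]
Under every seed, the technique reads the same values on $v'$ as on $\gamma$. Hence $\bar\Phi(v')=\bar\Phi(\gamma)$, which does not depend on $D$.

The game $v''$ is monotone, the features in $D$ are null in it, and $v''_\emptyset=0$. Every $T$ allowed in the definition of $v''_{[d]}$ contains $[d]\setminus D$. Therefore $\E\Delta(v'')\ge(d/2-d/4)/10=d/40$.

Subsets of $D$ are cheap. So for $S\in Q$ we have $\gamma_S-u(w)/10\le v''_S\le\gamma_S$, and both games vanish at $S$ if $|S|\le d/4$. Thus $v'$ and $v''$ agree on all sets of size at most $d/4$, and
\begin{equation}\label{eq:close}
\norm\infty{v'-v''}\le u(w)/10 .
\end{equation}

Let $\sigma_i=-1$ for $i\in D$ and $\sigma_i=1$ otherwise. Informativeness gives $\E\langle\sigma,\bar\Phi(v'')\rangle\ge\alpha d/40$, whereas $\E\langle\sigma,\bar\Phi(v')\rangle=0$. By H\"older's inequality, \eqref{eq:close} and Lemma~\ref{lem:games}(d),
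\[
\frac{\alpha d}{40}\le d^{1-1/p}\,\E\norm p{\bar\Phi(v'')-\bar\Phi(v')}\le d^{1-1/p}\,h_p^+\cdot\frac{22k}{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $K=h_p$ and define $Q$ as in the proof of Proposition~\ref{prop:nonadaptive}. Regard $\bar\Phi$ as a $K$-Lipschitz map on $\R^Q$, and smooth it as before to obtain $\Psi_\varepsilon$. Draw $w$ and $D$. For each $R\subseteq[d]\setminus D$, choose $\rho(R)\in Q$ with $\rho(R)\setminus D=R$ if such a set exists, and put $\rho(R)=R$ otherwise. For $a\in[0,1]^D$, consider the game
\[
y^a_S=a(S\cap D)-a\big(\rho(S\setminus D)\cap D\big).
\]
Every contribution of a feature $i\in D$ to this game equals $a_i$, so boundedness forces $\bar\Phi_i(y^a)=a_i$. Let $F(a)=\Psi_\varepsilon((y^a_S)_{S\in Q})$. Then $|F_i(a)-a_i|\le K\varepsilon$ for $i\in D$. Hence the average of $\sum_{i\in D}\partial_iF_i$ over $[0,1]^D$ is at least $|D|(1-2K\varepsilon)$.

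For $S\in Q$, the derivative $\partial_iy^a_S$ lies in $\{0,\pm1\}$, and it vanishes outside the symmetric difference of $S$ and $\rho(S\setminus D)$. These two sets belong to $Q$ and differ only inside $D$, so the symmetric difference has at most $2u(w)$ elements. Lemma~\ref{lem:trace} and the limit $\varepsilon\to0$ give
\[
|D|\le eKd^{1-1/p}(2u(w))^{1/\bar p}.
\]
Taking expectations gives $d/2\le eKd^{1-1/p}(44k)^{1/\bar p}$, and $2e\sqrt{44}<37$.
\end{proof}

\section{Proofs: main results}

\begin{proof}[Proof of Theorems~\ref{thm:input}(a) and~\ref{thm:model}(a)]
If $s\le3\log_2m$, use Lemma~\ref{lem:block} with $\ell=\min\{d,\lfloor\frac12\log_2m\rfloor\}$. This fits the budget because $d2^\ell\le d\sqrt m\le m$. Otherwise $s>6$, and we use Lemma~\ref{lem:sampled} with $\ell=\min\{d,\lfloor(s-2)/4\rfloor\}$. The floors are at least $\frac14\log_2m$ and $s/12$ respectively, so $\ell\ge k/16$ in both cases. Hence $h_p\le13\cdot16^{1/\bar p}H_p\le52H_p$. Both claims now follow from \eqref{eq:lin}.
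\end{proof}

By Propositions~\ref{prop:nonadaptive} and~\ref{prop:adaptive}, every $\alpha$-informative technique has two games $v\ne v'$ that agree on sets of size at most $d/4$ and satisfy
\begin{equation}\label{eq:pair}
\E\norm p{\Phi^\omega(v)-\Phi^\omega(v')}\ge\frac\alpha{640}\,h(\text{budget})\,\delta,\qquad\text{where }\delta=\norm\infty{v-v'}.
\end{equation}
We realize these games with the baseline $0$. Let $\one_S$ be the indicator vector of $S$.

\begin{proof}[Proof of Theorem~\ref{thm:input}(b)]
Let $t=1+2\max\{\norm\infty v,\norm\infty{v'}\}$ and $t'=t+2\delta/\sqrt d$. Take $x=t\one$ and $x'=t'\one$, so that $\norm2{x-x'}=2\delta$. Set
\[
f(t\one_S)=v_S,\qquad f(t'\one_S)=v'_S\qquad\text{for all }S.
\]
This is consistent at the origin because $v_\emptyset=v'_\emptyset$. Points belonging to different sets are at distance at least $t$, which exceeds any difference of values. The two points belonging to one set $S$ have equal values if $|S|\le d/4$. Otherwise their distance is $2\delta\sqrt{|S|/d}\ge\delta$. So $f$ is $1$-Lipschitz on this finite set.

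A real-valued $1$-Lipschitz function extends to $\R^d$ with the same constant~\cite{mcshane}, and truncating the extension makes it bounded. Baseline removal at $x$ and $x'$ produces $v$ and $v'$, so \eqref{eq:pair} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}(b) and Corollary~\ref{cor:blackbox}]
For a game $v$, define
\[
f_v(y)=\int_0^1v_{\{i:\,y_i>t\}}\,dt .
\]
This is the Lov\'asz extension~\cite{lovasz} with its input clipped to $[0,1]^d$. It is bounded, continuous and piecewise linear. It satisfies $f_v(\one_S)=v_S$ and $\norm\infty{f_v-f_{v'}}=\norm\infty{v-v'}$. Taking $x=\one$ in \eqref{eq:pair} proves the theorem.

For the corollary, let $\Phi(v)$ be the method's output on $f_v$. If $i$ is null in $v$, then $f_v$ does not depend on $y_i$. Hence $\Phi$ is $1$-informative. On each region where the order of $y_1,\dots,y_d,0,1$ is fixed, $f_v$ is affine and is determined by the $d+1$ entries of $v$ along one chain. Each value or gradient query can therefore be answered by reading $d+1$ entries that depend only on the query point. So $\Phi$ has budget $(m(d+1),s)$, and it is non-adaptive if the method is. Applying \eqref{eq:pair} to $\Phi$ finishes the proof.
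\end{proof}

\section{Proofs: implications}

\begin{proof}[Proof of Proposition~\ref{prop:perm}]
The estimator is linear. If $\norm\infty v\le1$, each coordinate is unbiased and has variance at most $4/r$. Lemma~\ref{lem:shapley} then gives the first bound.

For the second bound, let $A$ be the matrix of the estimator with the orderings fixed. There are at least $d/2-1$ integers $j$ in $[d/4,3d/4]$, and each satisfies $\binom dj\ge2^{d/4}$. With probability at least $1-dr^22^{-d/4}$, all prefixes of these sizes in the $r$ orderings are distinct. The column of each such prefix then has one entry $1/r$, one entry $-1/r$, and zeros elsewhere. For a vector $\xi$ of independent uniform signs, each of these columns contributes $1/r$ in expectation to the left side of \eqref{eq:dual}. Therefore $d/2-1\le h_2\sqrt d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:attack}]
Apply the construction in the proof of Proposition~\ref{prop:adaptive} to the technique $v\mapsto\Delta(\gamma)\,\Phi(v/\Delta(\gamma))$, which satisfies the same hypotheses. Call its output on $\gamma$, and hence on $v'$, the vector $\phi$. The set $D$ and its complement have the same law, so efficiency gives $\sum_{i\in D}\phi_i\ge\Delta(\gamma)/2$ with probability at least $1/2$. By Markov's inequality, $u(w)\le66k$ with probability at least $2/3$. Fix an outcome in both events.

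The features in $D$ are null in $v''$, so they receive zero there. Divide both games by $\Delta(v')=\Delta(\gamma)=3d/40$. By \eqref{eq:close}, their distance is then at most $(66k/10)/(3d/40)=88k/d$.
\end{proof}

\end{document}
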